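# When Can Models Close in KL Divergence Have Dissimilar Representations? A Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models with equal output distributions have linearly related representations, yet models that are arbitrarily close in Kullback–Leibler (KL) divergence need not. Known remedies either replace KL by a stronger distance or require it to be smaller than the smallest label probability. Neither applies to cross-entropy training on hard labels. We show that, when the labels are numerous and generic, the failure is caused by memorization. Consider a reference model with a high-dimensional embedding in $\mathbb R^M$ and $k$ Gaussian unembeddings. We prove that a second model without extreme logit outliers, if close to the reference in KL, must encode the reference embedding linearly up to an input-dependent scale. The only exceptions are embeddings that carry about $kM$ bits of information on the unembeddings or have dimension about $M^2$. The result holds for hard labels, and the divergence may be almost as large as $\sqrt{\log k}$. Three constructions show that the first two thresholds are sharp up to powers of $\log k$, and the third up to a factor $\log\log k$.

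## 1 Introduction

Identifiability theory offers an explanation of why different networks learn similar representations. For a family that includes classifiers and autoregressive language models, equal output distributions force linearly related representations [3–6]. Nielsen et al. [1] showed that this explanation is fragile. By rearranging the clusters of embeddings that belong to different labels, they obtain two models with vanishing KL divergence, or with vanishing cross-entropy on the same hard labels, whose embeddings are not linearly related. They conclude that guarantees for the cross-entropy loss may need further assumptions.

The positive results that followed control the probabilities of unlikely labels. Small log-likelihood variance distance [1] or small logit distance [2] implies similarity. So does small KL divergence if all probabilities exceed some $p_{\min}\le 1/k$, but the bound is informative only when the divergence is below about $p_{\min}$ [2]. Hard labels say nothing about the relative probabilities of the incorrect labels, and so fall outside these results.

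We ask: **What must a model do in order to fit the same labels with a different representation?**

To rearrange the clusters, an embedding function has to know which cluster each input belongs to. It must therefore solve the classification problem before the last layer is reached. We prove that, for generic unembeddings, this cost cannot be avoided by any other construction of moderate dimension without logit outliers. Up to logarithmic factors, a dissimilar embedding must contain as much information as the entire unembedding matrix.

Our **contributions** are the following:

- We give three constructions of dissimilar models that fit hard labels. They use, respectively, memorization, a quadratic dimension, and a loss slightly above $\sqrt{\log k}$ (Section 3, Proposition 3.1).
- We prove that below these three thresholds the KL divergence bounds representational dissimilarity. The bound is uniform down to zero temperature and needs no lower bound on probabilities (Section 4.1, Theorem 4.1).
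- We deduce a guarantee that holds simultaneously for all low-loss solutions of an architecture of bounded size, and one that assumes only top-1 accuracy (Section 4.2).

## 2 Model Class and Setting

**Model class.** Inputs $x\in\mathcal X$ are drawn from $p_{\mathcal D}$, and labels lie in $\{1,\dots,k\}$. A model consists of an embedding $f$ and an unembedding $g$ with values in a common Euclidean space. It defines
$$p_{f,g}(j\mid x)\propto\exp\big(f(x)^\top g(j)\big).$$
We write $d_{\rm KL}(p,q)=\mathbb E_x\,D_{\rm KL}(p(\cdot\mid x)\,\|\,q(\cdot\mid x))$.

**The reference model.** Its embedding is a fixed function $f(x)=\rho(x)z(x)$, where $z(x)\in\mathbb R^M$ is a unit vector. Its unembeddings are the rows $w_1,\dots,w_k$ of a standard Gaussian matrix $W\in\mathbb R^{k\times M}$. Thus
$$p(\cdot\mid x)=\operatorname{softmax}\big(\rho(x)\,Wz(x)\big).$$
We allow any $\rho(x)\in[\sqrt{\log k},\infty]$. At the lower end the perplexity is about $\sqrt k$. The value $\infty$ stands for the *hard label* $\arg\max_j w_j^\top z(x)$, in which case $d_{\rm KL}(p,q)$ is the cross-entropy loss of $q$. The counterexample of [1] is obtained in this limit.

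In place of the usual diversity condition, we ask that the embeddings have no dominant direction.

**Assumption 2.1 (Spread embeddings).** For some $\mu\ge M^{-1/2}$ and every unit vector $\theta$, we have $\mathbb P_x(|\theta^\top z(x)|>\mu)\le k^{-4}$.

If $z(x)$ is uniform on the sphere, one can take $\mu^2=10\log k/M$.

**The second model.** We compare the reference with a model $(f',g')$ of dimension $M'$ and distribution $q=p_{f',g'}$. This model may depend on $W$ in any way, for instance through training or an adversarial choice. The test input $x$ is independent of both models. We assume that $f'$ ranges over a countable set of functions, as it does for networks stored in finite precision. Its *memorization* is the mutual information
$$B=I(f';W).$$
The information carried by $g'$ is not restricted.

Let $\ell(x)\in\mathbb R^k$ be the logit vector of the second model, centered to have mean zero, and let $\sigma(x)=\|\ell(x)\|/\sqrt k$ be its standard deviation.

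**Definition 2.2 (Regular model).** The second model is *$T$-regular* if $\mathbb P_x\big(\|\ell(x)\|_\infty>T\sigma(x)\big)\le k^{-2}$.

Regularity depends only on $q$ and is unaffected by the temperature. It bounds neither norms nor probabilities. With high probability, the reference model is $O(\sqrt{\log k})$-regular at every finite $\rho$.

**Representational similarity.** Hard labels do not change when each embedding is multiplied by its own positive number. We therefore compare directions.

**Definition 2.3 (Angular dissimilarity).** With the convention $\angle(0,z)=\pi/2$, let
$$d_\angle(f,f')=\inf_{A\in\mathbb R^{M\times M'}}\mathbb E_x\,\angle\big(Af'(x),z(x)\big)\in[0,\pi/2].$$

This quantity is constant on the identifiability class of $(f',g')$. Remark 4.5 relates it to canonical correlations.

## 3 Three Ways to Fit the Labels with a Dissimilar Representation

We first mark out what a positive result cannot cover. In this section $k=M^4$ and $M\to\infty$. An input is a pair $x=(z,n)$, where $z$ is uniform on the unit sphere and $n$ is an independent nuisance variable, uniform on the signed basis vectors of $\mathbb R^M$. Labels are hard.

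**Proposition 3.1.** There are three models with the properties below. Each is $O(\log k)$-regular with probability tending to one.

| Model | $M'$ | $B$ | $\mathbb E\,d_{\rm KL}$ | $d_\angle$ |
|---|---|---|---|---|
| Memorizing | $2$ | $O(kM\log k)$ | $o(1)$ | $\to\pi/2$ |
| Quadratic | $M^2$ | $0$ | $O(\log\log k)$ | $=\pi/2$ |
| Contaminated | $M$ | $0$ | $O(\sqrt{\log k\,\log\log k})$ | bounded away from $0$ |

*Proof sketch.* The first model follows the idea of [1]. It stores a rounded copy of $W$, computes the label, and places the labels on a circle. The second uses the embedding $z\otimes z$, which forgets the sign of $z$ at a small cost in loss. The third uses $z+n$ with clipped unembeddings, so that the nuisance moves every logit only moderately. The full proof is in Appendix E. ∎

## 4 Without Memorization, Closeness in KL Divergence Implies Representational Similarity

### 4.1 Bounding Dissimilarity via the KL Divergence

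**Theorem 4.1.** There is a universal constant $C$ with the following property. Suppose that Assumption 2.1 holds and that $\Lambda\ge\max\{T,\log k,2\}$ satisfies
$$M'\mu^4\le\Lambda^{-C},\qquad \mu^2\big(B+(M+M')^2\big)\le k\,\Lambda^{-C}.\tag{1}$$
For $\varepsilon\ge0$, let $\mathcal E$ be the event that the second model is $T$-regular and $d_{\rm KL}(p,q)\le\varepsilon$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,d_\angle(f,f')\big]\le C\left((\varepsilon+\varepsilon^{1/4})\sqrt{\frac{\log\Lambda}{\log k}}+\frac1\Lambda\right).\tag{2}$$

The bound does not involve $\rho$. For example, let $z$ be uniform, $M'=M$, $k=M^2$, $B\le M^{5/2}$ and $T\le\log k$. Taking $\Lambda=M^c$ for a small $c>0$ gives the bound $O(\varepsilon^{1/4}+M^{-c})$ for $\varepsilon\le1$. Taking $\Lambda$ to be a power of $\log k$ instead gives the thresholds.

**Corollary 4.2.** For every $a\ge1$ there is $a'$ such that the following holds as $k\to\infty$. Let $z(x)$ be uniform on the sphere and let $(M+M')^2\le kM/\log^{a'}k$. Suppose that
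$$B\le\frac{kM}{\log^{a'}k},\qquad M'\le\frac{M^2}{\log^{a'}k},\qquad \varepsilon=o\left(\sqrt{\frac{\log k}{\log\log k}}\right).$$
If, with probability tending to one, the second model is $(\log^a k)$-regular and has $d_{\rm KL}(p,q)\le\varepsilon$, then $d_\angle(f,f')\to0$ in probability.

Each model in Proposition 3.1 satisfies two of the three displayed conditions. It misses the remaining one by a power of $\log k$ or, in the case of the loss, by a factor of order $\log\log k$. All three thresholds are therefore sharp up to these factors.

*Proof sketch of Theorem 4.1.* Correlating the logits of the second model with the reference unembeddings gives $a(x)=W^\top\ell(x)/k$, which is linear in $f'(x)$. We show that, after a few directions are projected out, it is nearly parallel to $z(x)$.

The argument examines near-ties. Suppose the reference gives almost equal scores to two likely labels. Because the KL divergence is controlled, the second model rarely has a strong preference for the lower of the two. If its logits depend linearly on the scores on average, it cannot often have a strong preference for the higher one either. A component of $a(x)$ orthogonal to $z(x)$ would create such preferences, because the two unembeddings are independent in that direction.

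The main step is to prove this linearity on average. If the embedding were independent of $W$, it would follow from a Hermite expansion in $W$. The terms of degree at least two are essentially spread over $\mu^{-4}\approx M^2$ or more dimensions, too many for the embedding to correlate with. A transport inequality then shows that an embedding with little memorization *is* independent of a small perturbation of $W$, and this perturbation hardly changes the labels. The full proof is in Appendices B and C. ∎

### 4.2 Consequences

An embedding network with $N$ weights of $b$ bits each ranges over at most $2^{Nb}$ functions. For such a network the guarantee does not depend on how it is trained.

**Corollary 4.3 (All solutions of an architecture).** Let $\mathcal F$ be a fixed finite family of embeddings of dimension $M'$. Assume the hypotheses of Theorem 4.1 with $\log|\mathcal F|$ in place of $B$. Let $D(W)$ be the largest value of $d_\angle(f,f')$ among $T$-regular models with $f'\in\mathcal F$, arbitrary $g'$ and $d_{\rm KL}(p,q)\le\varepsilon$, and set $D(W)=0$ if there are none. Then $\mathbb E\,D(W)$ satisfies the bound (2).

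When this bound is small, any two solutions can be linearly aligned with $z$, and hence with each other.

Theorem 4.1 also covers networks of unlimited size. An embedding trained on $n$ labeled examples, with inputs independent of $W$, has $B\le n\log k$, however much further data is used to fit $g'$. An embedding trained on a separate, independent set of labels has $B=0$.

For hard labels, accuracy can replace the loss.

**Corollary 4.4 (Top-1 agreement).** Assume the hypotheses of Theorem 4.1, with hard labels. Let $\mathcal E'$ be the event that the second model is $T$-regular and that the reference label is its unique most probable label, except on inputs of probability at most $\Lambda^{-C}$. Then $\mathbb E[\mathbf 1_{\mathcal E'}\,d_\angle(f,f')]\le C/\Lambda$.

**Remark 4.5.** Suppose that $M'=M$ and that $z(x)$ has mean zero and covariance $I/M$. Then the mean canonical correlation satisfies
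$$\sup_{\lambda}\,m_{\rm CCA}(z,\lambda f')\ge1-2d_\angle(f,f'),$$
where $\lambda$ ranges over positive functions of $x$.

The corollaries and the remark are proved in Appendix D.

## 5 Discussion

**Limitations.** The reference unembeddings are independent Gaussians, and we do not treat labels with cluster or hierarchical structure. We do not know whether regularity can be dropped. The conclusion concerns the directions of the embeddings, and we make no claim about the unembeddings. The constant $C$ has not been optimized, so the theorem identifies scaling thresholds and does not give useful numbers for present-day models. It also does not explain the effect of width observed in [1]. The CIFAR-10 models shown there, with ten labels in two dimensions, are far inside the regime where memorization is possible.

**Identifiability and robustness.** The exact results [3–7] require equal distributions or global minimizers. The closest quantitative results are those of [1, 2]. They apply to non-random reference models and to embeddings of any complexity, but they need control of the small probabilities. Theorem 4.1 exchanges that control for a bound on memorization. Nelson et al. [8] propagate near-identifiability to earlier layers under a bi-Lipschitz condition. Nicollier et al. [9] obtain approximate linear identifiability for a joint-embedding loss from a spectral gap between linear and nonlinear functions. Zucchet et al. [10] relate the ability of a softmax layer to fit sparse targets to neighborly polytopes. Finlayson et al. [11] recover the span of an unembedding matrix from rankings of the tokens.

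**Do many labels act like many tasks?** Multi-task training is known to favor linear encodings of latent variables [12, 13]. Generalization across tasks [14] and across classes [15] has also been analyzed. Our theorem applies this idea to a single classification problem and determines how much information is needed to escape its conclusion.

**Origins of the method.** Bounding dependence by mutual information is standard in generalization theory [16]. The estimate in Lemma B.2 is a level-$n$ inequality [20]. The separation between dimensions $M$ and $M^2$ is familiar from random-feature regression [17], and the vector $a(x)$ is analogous to the linear estimator of one-bit compressed sensing [18].

**Conclusion and outlook.** For generic labels and regular models of moderate dimension, cross-entropy determines the direction of the embedding up to a linear map, unless the embedding network memorizes the labels. A natural next question is what replaces $kM$ when the unembeddings are structured and admit a shorter description.

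# Appendix

## A Notation and Cited Results

We write $L=\log k$. Constants in $O(\cdot)$ are universal. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, total variation distance is ${\rm TV}$, and Shannon entropy is $\operatorname{Ent}$. For a square-integrable function $F$ of a standard Gaussian vector, $F^{(n)}$ is its Hermite component of degree $n$.

We use the following results.

**(F1) Hypercontractivity** [19]. For $0<\lambda\le1$, we have $\sum_n\lambda^n\|F^{(n)}\|_2^2\le\|F\|_{1+\lambda}^2$.

**(F2) Wick's formula** [19]. For jointly Gaussian centered variables, the inner product of the Wick products $:\!X_1\cdots X_n\!:$ and $:\!Y_1\cdots Y_n\!:$ is $\sum_{\pi\in S_n}\prod_i\mathbb E X_iY_{\pi(i)}$.

**(F3) Transport** [21]. A random vector whose law has KL divergence $D$ from the standard Gaussian can be coupled to a standard Gaussian with mean squared distance at most $2D$.

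**(F4) Covering** [22, 23]. Let a class of $[-k,k]$-valued functions be indexed by $D$ real parameters. Suppose that, for each point and threshold, the signs of $O(1)$ polynomials of degree $O(1)$ in the parameters determine whether the value exceeds the threshold. Then the class has pseudo-dimension $O(D)$. For any probability measure, it contains a $k^{-7}$-net in $L^1$ of log-cardinality $O(D\log k)$.

## B Auxiliary Results

In this appendix Assumption 2.1 holds, $k$ exceeds a universal constant, $M\le k$, and $\mu\le1/(2L)$. Since $\mu^2\ge1/k$, every unit vector $\theta$ satisfies
$$\mathbb E_x(\theta^\top z)^2\le2\mu^2.\tag{3}$$

### B.1 Gaussian Scores

**Lemma B.1.** Let $t\sim N(0,I_k)$, let $p=\operatorname{softmax}(\rho t)$ with $\rho\in[\sqrt L,\infty]$, and draw $y\sim p$.

1. For every fixed $o\in\mathbb R^k$, the two largest entries of $t+o$ are within $h$ of each other with probability $O(h\sqrt L)$.
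2. For $0<\eta\le1$, some $j\ne y$ has $t_j\in[t_y-\eta/\sqrt L,\,t_y]$ with probability at least $c\eta$, where $c>0$ is universal.
3. $\mathbb P(\operatorname{Ent}(p)>15L/16)=O(k^{-3/4})$.

*Proof.* (1) Put $\theta_j=\max_{i\ne j}(t_i+o_i)-o_j$. This is independent of $t_j$, and $\sum_j\mathbb E\bar\Phi(\theta_j)=1$. For $u\ge\theta_j$, the Mills ratio bound $\varphi(u)\le(1+u_+)\bar\Phi(u)$ gives
$$\varphi(u)\le(1+2\sqrt L)\,\bar\Phi(\theta_j)+k^{-2},$$
where the last term covers $u>2\sqrt L$. Integrate over $[\theta_j,\theta_j+h]$ and sum over $j$.

(2) Write $y=\arg\max_j(t_j+\zeta_j/\rho)$ with independent standard Gumbel variables $\zeta_j$. Let $h=\eta/\sqrt L$, and define $u$ by $\bar\Phi(u)=1/k$, so that $\sqrt L\le u\le\sqrt{2L}$. The event $\{y=j\}$ is increasing in $\zeta_j$. Hence $\{|t_y|\le u,\ \zeta_y\ge0\}$ has probability at least $(1-2/k)^k(1-1/e)$, which is bounded below.

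Condition on values of $(y,t_y,\zeta_y)$ in this event. The other pairs $(t_j,\zeta_j)$ are then independent, each conditioned on losing to $y$. A pair with $t_j\in[t_y-h,t_y)$ and $\zeta_j<0$ always loses. The conditional probability that a given pair is of this kind is therefore at least
$$e^{-1}h\,\varphi(u+h)\ge e^{-3}h\,\varphi(u)\ge e^{-3}hu/k\ge e^{-3}\eta/k.$$
There are $k-1$ other pairs, and the claim follows.

(3) Entropy is nonincreasing in $\rho$, so it suffices to treat $\rho_0=\sqrt L/2$. The averages
$$S_0=\frac1k\sum_je^{\rho_0t_j-\rho_0^2/2},\qquad S_1=\frac1k\sum_j\frac{t_j}{\rho_0}e^{\rho_0t_j-\rho_0^2/2}$$
have mean $1$ and variance $O(e^{\rho_0^2}/k)=O(k^{-3/4})$. When both lie in $[0.9,1.1]$,
$$L-\operatorname{Ent}(p)=\rho_0^2(S_1/S_0-1/2)-\log S_0\ge\rho_0^2/4=L/16.$$
Chebyshev's inequality completes the proof. ∎

### B.2 An Independent Embedding Sees Only Linear Terms

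Let $\xi:\mathcal X\to\mathbb R^M$ satisfy $\|\xi(x)\|\le1$ and $\xi(x)\perp z(x)$. We consider statistics $H(x,W)\in\mathbb R^k$ of two types:

- *Type 1:* $H=F_x(Wz(x))$, where $F_x$ is vector-valued.
- *Type 2:* $H=F_x(Wz(x))\,W\xi(x)$, where $F_x$ takes values in $\mathbb R^{k\times k}$.

We call $H$ *sparse* if, for all $x$ and $j$, the Euclidean norm of the $j$th row of $F_x(t)$ is at most $1$ and has mean at most $2/k$ under $t\sim N(0,I_k)$. For type 1 a row is a single entry. A sparse statistic satisfies $\mathbb E_W\|H\|^2\le2$.

In this subsection, a prime on $H$, $z$ or $\xi$ denotes evaluation at a second input $x'$, and $r=z^\top z'$.

**Lemma B.2.** Let $H$ be sparse, and put $\mathcal K_n=k\,\mathbb E_W\langle H^{(n)},H'^{(n)}\rangle$. For type 1, $|\mathcal K_n|\le30L^n|r|^n$ for all $n\ge0$. For type 2 and $n\ge2$,
$$|\mathcal K_n|\le30L^n\Big(|r|^{n-1}|\xi^\top\xi'|+(n-1)|r|^{n-2}|\xi^\top z'|\,|z^\top\xi'|\Big).$$

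*Proof.* Put $\beta=1+1/L$. For type 1, $\mathbb E|H_j|^\beta\le2/k$. For type 2 we may take $\xi$ and $\xi'$ to be unit vectors, by homogeneity. Then $W\xi$ is a standard Gaussian vector independent of $Wz$, and conditioning on $Wz$ gives the same bound. By (F1),
$$k\,\mathbb E_W\|H^{(n)}\|^2\le k^2L^n(2/k)^{2/\beta}\le4e^2L^n\le30L^n.\tag{4}$$

For type 1, the vectors $Wz$ and $Wz'$ are $r$-correlated, which multiplies inner products in degree $n$ by $r^n$. The claim follows from (4) and Cauchy–Schwarz.

For type 2, $H_j^{(n)}$ is a linear combination of Wick products of $n-1$ entries of $Wz$ and one entry of $W\xi$. Its coefficient tensor $\mathsf F_j$ can be taken symmetric in the first $n-1$ indices, and then $\mathbb E(H_j^{(n)})^2=(n-1)!\,\|\mathsf F_j\|^2$. The permutations in (F2) are of two kinds:

- The $(n-1)!$ permutations that pair $\xi$ with $\xi'$ give a factor $r^{n-1}\xi^\top\xi'$.
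- The other $(n-1)(n-1)!$ permutations give a factor $r^{n-2}(\xi^\top z')(z^\top\xi')$.

Each factor multiplies the inner product of $\mathsf F_j$ with a permuted copy of $\mathsf F'_j$. Apply Cauchy–Schwarz and (4). ∎

**Lemma B.3 (Linearization).** Let $H$ be sparse, and let $U:\mathcal X\to\mathbb R^{M'}$ be a fixed function with $\|U\|\le R$. Let $\nu\ge\mu$, and for type 2 assume that $\|\mathbb E_x\xi\xi^\top\|_{\rm op}\le\nu^2$. Put $H^{\ge2}=H-H^{(0)}-H^{(1)}$. Then
$$\mathbb E_W\sup_{V\in\mathbb R^{k\times M'}:\ \|V\|_{\rm op}\le\sqrt k}\big|\mathbb E_x\langle VU(x),H^{\ge2}(x,W)\rangle\big|=O\big(RL\,(M'\mu^2\nu^2)^{1/4}\big).$$

*Proof.* Take a singular value decomposition $U(x)=\sum_is_i\chi_i(x)o_i$ with at most $M'$ terms. The $\chi_i$ are orthonormal in $L^2(p_{\mathcal D})$, the $o_i$ are unit vectors, and $\sum_is_i^2\le R^2$. By Cauchy–Schwarz, the supremum is at most
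$$R\Big(k\sum_i\big\|\mathbb E_x[\chi_iH^{\ge2}]\big\|^2\Big)^{1/2}.$$
Put $\mathcal K=\sum_{n\ge2}\mathcal K_n$ and let $x,x'$ be independent. The expression in parentheses has expectation
$$\mathbb E_{x,x'}\Big[\mathcal K(x,x')\sum_i\chi_i(x)\chi_i(x')\Big]\le\big(M'\,\mathbb E_{x,x'}\mathcal K^2\big)^{1/2}.$$
It remains to show that $\mathbb E\mathcal K^2=O(L^4\mu^2\nu^2)$.

We always have $|\mathcal K|\le2k$, so the event $|r|>\mu$ contributes at most $4k^{-2}\le4\mu^4$. Outside this event $L|r|\le1/2$, and the bounds of Lemma B.2 can be summed.

For type 1 this gives $|\mathcal K|=O(L^2r^2)$. By (3), $\mathbb E[r^4\mathbf 1_{|r|\le\mu}]\le2\mu^4$, as required.

For type 2 it gives $|\mathcal K|=O(L^2)\big(|r\,\xi^\top\xi'|+|\xi^\top z'||z^\top\xi'|\big)$. The first term satisfies
$$\mathbb E\,r^2(\xi^\top\xi')^2\le\mu^2\nu^2+k^{-4}\le2\mu^2\nu^2.$$
The second has no larger mean square, because
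$$\mathbb E(\xi^\top z')^2(z^\top\xi')^2=\big\langle\mathbb E[\xi^{\otimes2}\otimes z^{\otimes2}],\ \mathbb E[z^{\otimes2}\otimes\xi^{\otimes2}]\big\rangle\le\big\|\mathbb E[\xi^{\otimes2}\otimes z^{\otimes2}]\big\|^2=\mathbb E\,r^2(\xi^\top\xi')^2.\qquad∎$$

### B.3 Perturbing the Unembeddings

**Lemma B.4.** Let $W,W^\circ$ be coupled standard Gaussian matrices, jointly independent of $x$, with $\mu^2\,\mathbb E\|W-W^\circ\|_F^2\le\delta^2k$ for some $\delta>0$. The corresponding reference distributions satisfy
$$\mathbb E\,{\rm TV}\big(p(\cdot\mid x),p^\circ(\cdot\mid x)\big)=O\big(\sqrt{\delta L}+k^{-3}\big).$$

*Proof.* Generate labels $y\sim p$ and $y^\circ\sim p^\circ$ using the same Gumbel variables $\zeta$. Call a label $j$ *bad* if $\mu\|w_j-w_j^\circ\|>\sqrt\delta$. The expected number of bad labels is at most $\delta k$.

Let $\pi_j=\mathbb E_x\,p(j\mid x)$. The vector $p$ is a sparse statistic of type 1, so Lemma B.2 gives
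$$\mathbb E\sum_j\pi_j^2=\mathbb E\big\langle p(\cdot\mid x),p(\cdot\mid x')\big\rangle\le60/k+k^{-4}.$$
By Cauchy–Schwarz, $y$ is bad with probability $O(\sqrt\delta)$. The same holds for $y^\circ$.

By Assumption 2.1, with probability at least $1-k^{-3}$ every label that is not bad has $|(w_j-w_j^\circ)^\top z|\le\sqrt\delta$. In that case, if $y\ne y^\circ$ and neither is bad, the two largest entries of $W^\circ z+\zeta/\rho$ are within $2\sqrt\delta$. By Lemma B.1(1), this has probability $O(\sqrt{\delta L})$. ∎

### B.4 The KL Divergence Controls Inversions

**Lemma B.5.** Let $p$, $p^\circ$ and $q=\operatorname{softmax}(\ell)$ be distributions on the labels, and put $D=D_{\rm KL}(p\|q)$. Let $i\mapsto i^+$ be an injection, defined on a subset of the labels, with $p^\circ_{i^+}\le p_i^\circ$. Then
$$\sum_ip_i^\circ(\ell_{i^+}-\ell_i)_+\le D+\sqrt{2D}+2(1+\|\ell\|_\infty)\,{\rm TV}(p,p^\circ).$$

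*Proof.* Replacing $p_i^\circ$ by $\bar p_i=\min\{p_i,p_i^\circ\}$ changes the left side by at most $2\|\ell\|_\infty{\rm TV}(p,p^\circ)$. Next, $\ell_{i^+}-\ell_i=\log(\bar p_i/q_i)+\log(q_{i^+}/\bar p_i)$ whenever $\bar p_i>0$. Using $\log u\le u-1$, we bound the two parts:
$$\sum_i\bar p_i\log_+\frac{\bar p_i}{q_i}\le D+\sum_{i=1}^kp_i\log_+\frac{q_i}{p_i}\le D+{\rm TV}(p,q),$$
$$\sum_i\bar p_i\log_+\frac{q_{i^+}}{\bar p_i}\le\sum_i\Big((q_{i^+}-p^\circ_{i^+})_++p_i^\circ-\bar p_i\Big)\le{\rm TV}(q,p^\circ)+{\rm TV}(p,p^\circ).$$
The triangle inequality and Pinsker's inequality complete the proof. ∎

## C Proof of Theorem 4.1

Call a quantity *negligible* if it is $O(\Lambda^{\alpha_1-\alpha_2C})$ for universal constants $\alpha_1\ge0$ and $\alpha_2>0$. Negligibility is preserved by square roots and by multiplication with fixed powers of $\Lambda$. Only finitely many negligible terms occur, so for large $C$ all of them are $O(\Lambda^{-2})$. We write $\approx$ for equality up to a negligible term.

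From (1) and $\mu^2\ge1/M$ we get $M+M'\le k\Lambda^{-C}$ and $\mu\le\Lambda^{-C/4}$. For large $C$, it follows that $1/k$ is negligible, that $\log\Lambda\le L$, and that the standing conditions of Appendix B hold. Set
$$\eta=\min\big\{1,\max\{\varepsilon^{1/4},1/\Lambda\}\big\},\qquad h=\eta/\sqrt L,\qquad K=7\sqrt{\log\Lambda}.$$
Expectations without a subscript are over all randomness, including $x$.

### Step 1: The linear map

Let $G\in\mathbb R^{k\times M'}$ contain the centered unembeddings of the second model, so that $\ell=Gf'$. Outside $\mathcal E$, redefine $G=0$, and hence $\ell=0$ and $\sigma=0$. Factor $G=VQ$ with
$$Q=(G^\top G/k)^{1/2},\qquad\|V\|_{\rm op}\le\sqrt k,\qquad\mathbf 1^\top V=0.$$
Then $\sigma=\|Qf'\|$. Let $A_0=W^\top G/k$, and define the following functions of $x$:
$$a=A_0f',\qquad s=a^\top z,\qquad N=(L+\sigma/\Lambda^2)/64.$$
Put $\mathcal X_1=\{x:4\sqrt L\,s\ge N\}$ and $b=\mathbf 1_{\mathcal X_1}(a/s-z)$. Note that $b\perp z$, and that $\mathcal X_1$ is empty outside $\mathcal E$.

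Let $P$ be the spectral projector of $\mathbb E_x\,bb^\top$ onto the eigenvalues that are at most $\mu^2\Lambda^8$. Our linear map is $A=PA_0$. On $\mathcal X_1$,
$$Af'/s=z+Pb-(I-P)z.$$
Since $\angle(v,z)\le\pi\|v-z\|$ for every vector $v$,
$$\mathbb E[\mathbf 1_{\mathcal E}\,d_\angle]\le\pi\Big(\mathbb P(\mathcal E,\,x\notin\mathcal X_1)+\mathbb E\|Pb\|+\mathbb E\|(I-P)z\|\Big).\tag{5}$$

On $\mathcal X_1$ we have $\sigma/s\le256\Lambda^3$, so $\|b\|\le256\Lambda^3\|W\|_{\rm op}/\sqrt k$. As $M\le k$, we have $\mathbb E\|W\|_{\rm op}^2=O(k)$. Hence $\mathbb E\|b\|^2=O(\Lambda^6)$ and $\mathbb E\operatorname{rank}(I-P)=O(\mu^{-2}\Lambda^{-2})$. By (3),
$$\mathbb E\|(I-P)z\|=O(1/\Lambda).\tag{6}$$

To bound the other two terms of (5), let $\mathcal X_2=\{x:\|Pb\|>2Kh+1/\Lambda\}\subseteq\mathcal X_1$ and define
$$c_0=\frac{\mathbf 1_{\mathcal X\setminus\mathcal X_1}}{N},\qquad c_1=\frac{\mathbf 1_{\mathcal X_2}}{s},\qquad U_i=c_iQf',\qquad\xi=\mathbf 1_{\mathcal X_2}\frac{(I-zz^\top)Pb}{\|Pb\|}.$$
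These satisfy $c_i\ell=VU_i$ and
$$c_0\le64/L,\qquad c_1\le256/\sqrt L,\qquad\|U_i\|\le256\Lambda^3,\qquad\|\xi\|\le1,\qquad\xi\perp z.\tag{7}$$
Using $b\perp z$ for the first relation below, and the definition of $P$ together with (3) for the second,
$$c_1\,a^\top\xi=\mathbf 1_{\mathcal X_2}\|Pb\|,\qquad\|\mathbb E_x\xi\xi^\top\|_{\rm op}\le2\mu^2\Lambda^{10}+4\mu^2.\tag{8}$$
Finally, put $\Gamma=\max\{c_0,c_1\}\|\ell\|_\infty$. Regularity and the bound $\|\ell\|_\infty\le\sqrt k\,\sigma$ give
$$\mathbb E\,\Gamma^2=O(\Lambda^8).\tag{9}$$

### Step 2: Removing the dependence on $W$

For fixed $f'$, the function $(U_0,U_1,\xi)$ is determined by the matrices $(Q,A_0,P)$, which have at most $(M+M')^2$ entries in total. Let these matrices range freely, with $\sigma=\|Qf'\|$. The bounds (7) continue to hold.

Write $v=Pa-sPz$. For fixed $x$, each coordinate of $(U_0,U_1,\xi)$ is a semialgebraic function, of bounded complexity, of
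$$\sigma^2,\quad s,\quad(Qf')_i,\quad v_i,\quad v^\top z,\quad\|v\|^2.$$
These are polynomials of bounded degree in the parameters. By quantifier elimination, (F4) applies on the product of $\mathcal X$ with the set of coordinates. There are at most $2k$ coordinates, each bounded by $k$. We obtain a subfamily, depending only on $f'$ and of log-cardinality $O((M+M')^2L)$, that approximates every member of the family within $k^{-2}$ in $L^2(p_{\mathcal D})$.

Let $(\tilde U_0,\tilde U_1,\tilde\xi)$ be the approximant of our triple. It satisfies the last three relations in (7), and $\|\mathbb E_x\tilde\xi\tilde\xi^\top\|_{\rm op}=O(\mu^2\Lambda^{10})$ by (8). The discrete random variable $Z=(f',\tilde U_0,\tilde U_1,\tilde\xi)$ has
$$I(Z;W)\le B+O((M+M')^2L).$$

Apply (F3) to the conditional law of $W$ given each value of $Z$. This produces a standard Gaussian matrix $W^\circ$, independent of $Z$, with $\mathbb E\|W-W^\circ\|_F^2\le2I(Z;W)$. The input $x$ remains independent of all these objects. By (1),
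$$\mu^2\,\mathbb E\|W-W^\circ\|_F^2/k\approx0.\tag{10}$$
Let $t^\circ=W^\circ z$ and $p^\circ=\operatorname{softmax}(\rho t^\circ)$. Lemma B.4, (9) and Cauchy–Schwarz give
$$\mathbb E\big[(1+\Gamma)\,{\rm TV}(p,p^\circ)\big]\approx0.\tag{11}$$

### Step 3: Three identities

For each label $i$ other than the lowest-scoring one, let $i^+$ be the next label in decreasing order of $t^\circ$. Sums over $i$ below omit the lowest-scoring label. With $e_i$ the standard basis of $\mathbb R^k$, define
$$\omega_i=p_i^\circ\,\mathbf 1\{t_i^\circ-t^\circ_{i^+}\le h\},\qquad\Omega=\sum_i\omega_i(e_i-e_{i^+})e_i^\top,\qquad\psi=W^\circ\tilde\xi,\qquad\Delta_i=\ell_i-\ell_{i^+}.$$
Define also three deterministic functions of $x$:
$$(\tau,\gamma,\kappa)=\frac{k}{k-1}\,\mathbb E_{W^\circ}\Big(\langle p^\circ,t^\circ\rangle,\ \sum_i\omega_i(t_i^\circ-t_{i^+}^\circ),\ \sum_i\omega_i\Big).$$
We have $0\le\tau\le2\sqrt L$ and $0\le\gamma\le h\kappa$. Lemma B.1(2) gives $c\eta\le\kappa\le2$. We claim that
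$$\mathbb E[c_0\langle\ell,p^\circ\rangle]\approx\mathbb E[c_0\tau s],\tag{12}$$
$$\mathbb E\Big[c_1\sum_i\omega_i\Delta_i\Big]\approx\mathbb E[\gamma\,\mathbf 1_{\mathcal X_2}],\tag{13}$$
$$\mathbb E\Big[c_1\sum_i\omega_i\Delta_i\psi_i\Big]\approx\mathbb E\big[\kappa\,\mathbf 1_{\mathcal X_2}\|Pb\|\big].\tag{14}$$

Each left side equals $\mathbb E\langle VU,H\rangle$, and each right side equals $\mathbb E[\lambda\langle VU,Wd\rangle]/k$, for the following choices. The last row uses (8).

| Identity | $U$ | $H$ | $\lambda$ | $d$ | $\tilde d$ |
|---|---|---|---|---|---|
| (12) | $U_0$ | $p^\circ$ | $\tau$ | $z$ | $z$ |
| (13) | $U_1$ | $\Omega\mathbf 1$ | $\gamma$ | $z$ | $z$ |
| (14) | $U_1$ | $\Omega\psi$ | $\kappa$ | $\xi$ | $\tilde\xi$ |

Given $Z$, all three statistics $H$ are sparse functions of $W^\circ$. Indeed, each row of $\Omega$ has absolute sum at most $1$, these sums add up to at most $2$, and the labels are exchangeable.

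Exchangeability also shows that $H^{(0)}$ is a multiple of $\mathbf 1$, which $V^\top$ annihilates. The linear part is $H^{(1)}=JW^\circ\tilde d$. Here $J=\mathbb E_{W^\circ}[Ht^{\circ\top}]$ in the first two cases, and $J=\mathbb E_{W^\circ}\Omega$ in the third. In every case $J$ commutes with permutation matrices and $\mathbf 1^\top J=0$. Thus $J$ is a multiple of $I-\mathbf 1\mathbf 1^\top/k$, and its trace shows that the multiple is $\lambda/k$. Consequently,
$$\mathbb E\langle VU,H\rangle\approx\mathbb E\langle V\tilde U,H\rangle\approx\frac{\mathbb E[\lambda\langle V\tilde U,W^\circ\tilde d\rangle]}{k}\approx\frac{\mathbb E[\lambda\langle V\tilde U,W\tilde d\rangle]}{k}\approx\frac{\mathbb E[\lambda\langle VU,Wd\rangle]}{k}.$$
The four errors are negligible for the following reasons.

1. The first is $O(\sqrt k\cdot k^{-2})$ by Cauchy–Schwarz.
2. The second is $O(\Lambda^7(M'\mu^4)^{1/4})$ by Lemma B.3, applied conditionally on $Z$. The supremum in that lemma allows $V$ to depend on $W^\circ$.
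3. The third is $O(\Lambda^4)\big(\mathbb E\|(W-W^\circ)\tilde d\|^2/k\big)^{1/2}$. This is negligible by (10), since $\|\mathbb E_x\tilde d\tilde d^\top\|_{\rm op}=O(\mu^2\Lambda^{10})$.
4. The fourth is $O(\Lambda^4k^{-2})\,\mathbb E\|W\|_{\rm op}/\sqrt k$.

This proves (12)–(14).

### Step 4: The component along $z$ is large

Let $D_x=D_{\rm KL}(p(\cdot\mid x)\|q(\cdot\mid x))$. On $\mathcal E$,
$$\langle\ell,p\rangle+D_x=\log\sum_je^{\ell_j}-\operatorname{Ent}(p).$$
Since $\ell$ is centered, $\log\sum_je^{\ell_j}\ge L$. The right side is therefore nonnegative.

Outside an event of negligible probability, $\operatorname{Ent}(p)\le15L/16$ by Lemma B.1(3), and $\|\ell\|_\infty\le\Lambda\sigma$. The second condition and centering give
$$\sigma^2\le\Lambda\sigma\cdot\frac1k\sum_j|\ell_j|\le2\Lambda\sigma\max_j\ell_j,\qquad\text{so}\qquad\max_j\ell_j\ge\frac{\sigma}{2\Lambda}.\tag{15}$$
When both conditions hold,
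$$\langle\ell,p\rangle+D_x\ge\max\Big\{\frac L{16},\ \frac{\sigma}{2\Lambda}-L\Big\}\ge N.$$
For the last inequality, take the convex combination with weight $1/(32\Lambda)$ on the second term.

Write $\alpha=\mathbb P(\mathcal E,\,x\notin\mathcal X_1)$. Multiplying by $c_0$ and using (7) gives, up to a negligible term,
$$\mathbb E[c_0\langle\ell,p\rangle]\ge\alpha-64\varepsilon/L.\tag{16}$$
On the other hand, $c_0\tau s\le1/2$ outside $\mathcal X_1$, and $s=0$ outside $\mathcal E$. By (11) and (12), the left side of (16) is at most $\alpha/2$ plus a negligible term. Hence
$$\alpha=O(\varepsilon/L+\Lambda^{-2}).\tag{17}$$

### Step 5: The orthogonal component is small

Since $\omega_i\le p_i^\circ$, Lemma B.5 together with (7) and (11) gives, up to a negligible term,
$$\mathbb E\Big[c_1\sum_i\omega_i(-\Delta_i)_+\Big]=O\Big(\frac{\varepsilon+\sqrt\varepsilon}{\sqrt L}\Big).\tag{18}$$
We have $|\Delta_i|=\Delta_i+2(-\Delta_i)_+$. Adding (13) and using $\gamma\le h\kappa$, we obtain, again up to a negligible term,
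$$\mathbb E\Big[c_1\sum_i\omega_i|\Delta_i|\Big]\le h\,\mathbb E[\kappa\mathbf 1_{\mathcal X_2}]+O\Big(\frac{\varepsilon+\sqrt\varepsilon}{\sqrt L}\Big).\tag{19}$$

Split the left side of (14) according to whether $|\psi_i|\le K$. The part with $|\psi_i|\le K$ is at most $K$ times the left side of (19). Given $(Z,x)$, the vector $\psi$ is independent of $t^\circ$ and has centered Gaussian entries of variance at most $1$. By Cauchy–Schwarz and (9), the other part is at most
$$2(\mathbb E\Gamma^2)^{1/2}\Big(\mathbb E\sum_i\omega_i\psi_i^2\mathbf 1_{|\psi_i|>K}\Big)^{1/2}=O(\Lambda^4e^{-K^2/8})=O(\Lambda^{-2}).$$
Thus (14) yields
$$\mathbb E\big[\kappa\,\mathbf 1_{\mathcal X_2}(\|Pb\|-Kh)\big]=O\Big(\frac{K(\varepsilon+\sqrt\varepsilon)}{\sqrt L}+\Lambda^{-2}\Big).$$

On $\mathcal X_2$ we have $\kappa(\|Pb\|-Kh)\ge c\eta\|Pb\|/2$. Elsewhere $\|Pb\|\le2Kh+1/\Lambda$. Therefore
$$\mathbb E\|Pb\|=O\Big(\frac K{\sqrt L}\Big(\eta+\frac{\varepsilon+\sqrt\varepsilon}{\eta}\Big)+\frac1\Lambda\Big)=O\Big((\varepsilon+\varepsilon^{1/4})\sqrt{\frac{\log\Lambda}{L}}+\frac1\Lambda\Big).$$
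Substituting this bound, (6) and (17) into (5) proves (2). ∎

## D Proofs of the Consequences

**Corollary 4.2.** Take $\mu^2=10L/M$, $\Lambda=L^a$ and $a'=aC+3$. Then (1) holds for large $k$, and the right side of (2) tends to zero. ∎

**Corollary 4.3.** For each $W$, choose a model attaining $D(W)$, or a fixed model with embedding in $\mathcal F$ if none qualifies. The Jankov–von Neumann selection theorem allows a universally measurable choice. It has $I(f';W)\le\log|\mathcal F|$, so Theorem 4.1 applies. ∎

**Corollary 4.4.** Run the proof of Theorem 4.1 with $\mathcal E'$ in place of $\mathcal E$ and with $\varepsilon=0$. The KL hypothesis was used only for (16) and (18), so it suffices to prove these two estimates.

A unique most probable label implies $\sigma>0$. On $\mathcal E'$ we can therefore multiply $g'$ by a large constant so that $\sigma\ge\Lambda L$ outside a negligible set of inputs. This changes neither $f'$, nor regularity, nor the predictions.

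On regular, correctly classified inputs with $\sigma\ge\Lambda L$, (15) gives $\langle\ell,p\rangle=\max_j\ell_j\ge N$. If in addition $p=p^\circ$, the sum in (18) vanishes. Within $\mathcal E'$, the remaining cases have negligible probability, and by (9) they contribute negligibly. ∎

**Remark 4.5.** Fix $A$. Take $\lambda=\min\{1/\|Af'\|,\ m/(1+\|f'\|)\}$ and let $m\to\infty$. By dominated convergence,
$$\lim_{m\to\infty}\mathbb E_x\|z-A\lambda f'\|^2\le2\,\mathbb E_x\angle(Af',z).$$
Since $z$ is centered and isotropic, the mean squared canonical correlation equals one minus the least-squares error of predicting $z$ from $\lambda f'$. Canonical correlations lie in $[0,1]$, so their mean is at least their mean square. Now take the infimum over $A$. ∎

## E Proof of Proposition 3.1

Write $t=Wz$. We use the standard estimate $\mathbb E\max_jt_j\ge\sqrt{2L}-O(\log L/\sqrt L)$.

**The memorizing model.** Round the entries of $W$ to multiples of $k^{-6}$. The resulting matrix $\hat W$ has entropy $O(kML)$, which bounds $B$. Let $\hat y(x)=\arg\max_j(\hat Wz)_j$, and set
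$$g'(j)=\big(\cos(2\pi j/k),\ \sin(2\pi j/k)\big),\qquad f'(x)=k^3g'(\hat y(x)).$$
This model is $\sqrt2$-regular.

Rounding changes each score by at most $k^{-5}$. By Lemma B.1(1), $\hat y$ is wrong with probability $O(k^{-5}\sqrt L)$, and the loss is then at most $2k^3+L$. When $\hat y$ is right, the logit margin is at least $8k$ and the loss is at most $ke^{-8k}$. Hence $\mathbb E\,d_{\rm KL}\to0$.

For any $A$, the vectors $Af'(x)$ lie in a fixed plane. The projection of $z$ onto this plane has mean square $2/M$, so $d_\angle\to\pi/2$.

**The quadratic model.** Set $f'(x)=z\otimes z$ and $g'(j)=w_j\otimes w_j$, so that the logits are $t_j^2$. With $\beta=(1-1/L)/2$,
$$\mathbb E\log\sum_je^{t_j^2}\le\frac1\beta\log\mathbb E\sum_je^{\beta t_j^2}=\frac{L+\frac12\log L}{\beta}=2L+O(\log L).$$
The logit of the correct label has mean at least $(\mathbb E\max_jt_j)^2\ge2L-O(\log L)$. The expected loss is therefore $O(\log L)$. Since $f'$ is unchanged by $z\mapsto-z$, every $A$ gives a mean angle of exactly $\pi/2$.

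**The contaminated model.** Let $g'(j)$ be $w_j$ with each coordinate clipped to $[-K_0,K_0]$, where $K_0=2\sqrt{\log L}$. Set $f'(x)=\sqrt{2L}\,(z+n)$.

*Loss.* The logits $\sqrt{2L}\,t_j$ would have expected loss at most $2L-\sqrt{2L}\,\mathbb E\max_jt_j=O(\log L)$. The actual logits differ from these by at most $\sqrt{2L}\,(K_0+\max_j|r_j^\top z|)$, where $r_j=w_j-g'(j)$.

The coordinates of $r_j$ are independent and symmetric, and $\mathbb E[r_{ji}^2e^{|r_{ji}|}]=O(e^{-K_0^2/2})=O(L^{-2})$. If $\|z\|_\infty\le1/L$, it follows that $\mathbb E_We^{\pm Lr_j^\top z}=O(1)$, and so $\mathbb E_W\max_j|r_j^\top z|=O(1)$. The other values of $z$ have probability at most $2Me^{-M/(2L^2)}$ and contribute $o(1)$. The loss is $2$-Lipschitz in the supremum norm of the logits, so $\mathbb E\,d_{\rm KL}=O(\sqrt{L\log L})$.

*Dissimilarity.* The function $f'$ is deterministic. Suppose that, along a subsequence, there are matrices $A$ whose mean angle tends to zero. Normalize them so that $\|A\|_F^2=M$. Then $\mathbb E\|Az\|^2=1$ and $\mathbb E\|Az\|^4\le3$, so $\|Az\|$ cannot tend to zero in probability. We derive a contradiction by showing that it does.

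For some $\alpha\to0$, with probability tending to one, both $A(z+n)$ and $A(z-n)$ are within angle $\alpha$ of $z$. Let $\Pi=I-zz^\top$. Taking the sum and the difference of these two vectors gives
$$\max\{\|\Pi Az\|,\|\Pi An\|\}\le\tan\alpha\cdot z^\top Az.$$
Both $\Pi Az$ and $\Pi An$ therefore tend to zero in probability. Since $An$ is independent of $z$, we have $\|\Pi An\|\ge\|An\|/2$ with probability tending to one. Hence $An$ tends to zero in probability too.

Separating the small columns of $A$ from the others, we can write $A=A_1+A_2$, where $\|A_1\|_F^2=o(M)$ and $A_2$ has $o(M)$ nonzero columns. Then $A_1z\to0$ in probability. The projection of $z$ onto the range of $A_2$ also tends to zero in probability, while $\mathbb E\|A_2z\|^2\le1$. It follows that $z^\top Az\to0$. Together with $\Pi Az\to0$, this gives $\|Az\|\to0$ in probability, which is the contradiction.

**Regularity of the last two models.** Fix an input with $\|z\|_\infty\le1/L$. Up to a common factor, the logits are i.i.d. across labels, subexponential with bounded norm, and of variance bounded below. Their largest absolute value is $O(L)$ except with probability $k^{-5}$. Their empirical variance is bounded below except with probability exponentially small in $k$, as one sees by summing truncated squared differences over disjoint pairs of labels. The other inputs have probability at most $k^{-5}$. By Fubini's theorem and Markov's inequality, both models are $O(L)$-regular with probability $1-O(k^{-3})$. ∎
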